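# Understanding Gradient Regularization in ReLU Networks: Finite-Difference Barriers and Frozen Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient regularization (GR) is computed either by double backpropagation (DB) or by a finite difference of two gradients, and the two are usually identified when the ascent step is small. In this study, we show that on ReLU networks they can lead to entirely different models, even in exact arithmetic. We first find that the finite difference places barriers along certain activation boundaries. Their strength depends on the ratio of the regularization coefficient $\gamma$ to the ascent step $\varepsilon$, so refining the difference strengthens them. Next, we prove that finite-difference GR can fail to learn a single ReLU neuron. With $n$ noiseless spherical samples, $\gamma/|\varepsilon|\gg n$, and a small learning rate, the neuron never rotates by more than order $1/n$. DB recovers the teacher, and the threshold $n$ is sharp up to a logarithm. Finally, we identify an exact transition in two-layer networks on nearly orthogonal, orthogonally separable data. Neurons learn to fire on their whole class when $0<\gamma\le\varepsilon$, and otherwise keep their initial firing pattern on that class forever. Sharpness-aware minimization lies exactly on this boundary.

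## 1 Introduction

Penalizing the gradient norm of the training loss is a simple way to steer learning toward flat regions (Barrett & Dherin, 2021; Zhao et al., 2022). Karakida et al. (2022) compared three implementations of this penalty: DB, the forward finite difference (F-GR), and the backward finite difference (B-GR). They showed that F-GR with a relatively large ascent step is cheaper than DB and generalizes better, and they analyzed its implicit bias in diagonal linear networks. In that smooth model, the three algorithms belong to one continuous family, with DB at $\varepsilon=0$.

Their experiments, however, used ReLU networks, and two observations fall outside this picture. First, training with a very small $\varepsilon$ did not always reproduce DB, which they associated with numerical instability. Second, the best accuracy appeared near the line $\gamma=\varepsilon$. These observations suggest a basic question: *does learning with finite-difference GR approach learning with DB as $\varepsilon\to0$ in a ReLU network?* The update converges at almost every parameter. But the trajectory has to cross the exceptional set whenever a neuron turns on or off.

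We answer this question in the negative and determine what happens instead. Our contributions are as follows.

- For networks of any depth, we give a sharp criterion for an activation boundary to become a barrier. No such barrier arises for $0<\gamma/\varepsilon\le1$, and barriers can arise for every other nonzero ratio (Section 3).

- We prove that the barriers can stop learning altogether. For a single neuron in any fixed dimension, the direction stays within order $1/n$ of its initial value for all time when $\gamma/|\varepsilon|\gg n$. This holds even if $\gamma\to0$. In contrast, DB and finite differences with $\gamma/|\varepsilon|\lesssim n/\log n$ converge to the teacher (Section 4).

- In a two-layer model, we determine the limiting activation pattern for every ratio $\gamma/\varepsilon$. It changes discontinuously on the line $\gamma=\varepsilon$, although the training loss vanishes on both sides (Section 5).

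All results concern the discrete full-batch iteration with a small learning rate.

## 2 Preliminaries

### 2.1 Gradient Regularization

GR replaces a loss $\mathcal L(\theta)$ by $\mathcal L+\frac\gamma2\|\nabla\mathcal L\|^2$ with $\gamma>0$. We write $\phi(s)=\max\{s,0\}$ and use the conventions of automatic differentiation, $\phi'(s)=\mathbf 1[s>0]$ and $\phi''=0$. The resulting gradient and Hessian of $\mathcal L$ are denoted by $g$ and $H$. We call the value of $\phi'$ for one neuron and one sample a *gate*, and the set of parameters where it switches a *kink*.

### 2.2 Algorithms

Each algorithm has the form $\theta_{t+1}=\theta_t-\eta V(\theta_t)$. DB uses $V=g+\gamma Hg$. Finite-difference GR uses

$$
V(\theta)=(1-q)\,g(\theta)+q\,g(\theta'),\qquad \theta'=\theta+\varepsilon g(\theta),\qquad q=\frac\gamma\varepsilon. \tag{1}
$$

This is F-GR for $\varepsilon>0$ and B-GR for $\varepsilon<0$. The case $q=1$ is sharpness-aware minimization (SAM) without gradient normalization (Foret et al., 2021; Andriushchenko & Flammarion, 2022). Below, a prime on a gate or a loss indicates evaluation at $\theta'$, and a superscript $+$ indicates the next iterate.

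### 2.3 Related Work

Dauphin et al. (2024) pointed out that automatic differentiation discards the Dirac mass in the second derivative of ReLU, and showed experimentally that this affects gradient penalties. They also observed poor accuracy for very sharp smoothings of ReLU, which they attributed to a sparse, high-variance Hessian. We analyze a deterministic effect of this singular curvature and prove its consequences over an infinite training horizon.

Chen et al. (2023) proved that the ascent step of SAM can deactivate a neuron on samples of its own class and thereby suppress noise memorization. This is the $q=1$ case of the local mechanism in Section 3. There, the contribution of the sample is canceled. For $q>1$, it is reversed and can hold back all the other samples. Si & Yun (2023) constructed a nonsmooth convex function on which normalized SAM stalls, with a lower bound on the error proportional to the ascent radius. In our setting, the data are generic and the error stays of order one as the ascent step vanishes.

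Gradient descent is known to learn a single neuron under broad conditions (Tian, 2017; Yehudai & Shamir, 2020), and our convergence result follows their approach. Our two-layer setting combines orthogonal separability (Phuong & Lampert, 2021) with near orthogonality (Kou et al., 2023), and uses a loss-ratio argument in the style of Frei et al. (2022). The idea of analyzing a nonsmooth iteration through nearby strata comes from work on subgradient methods (Davis et al., 2020; Chzhen & Schechtman, 2026). Lemma B.1 is an elementary version suited to our problem.

## 3 Barrier at a Single Kink

Consider a parameter $\theta^\circ$ of a ReLU network at which exactly one preactivation vanishes. Near $\theta^\circ$, the loss equals a smooth function $\mathcal L_+$ on $\{s>0\}$ and a smooth function $\mathcal L_-$ on $\{s<0\}$, where $s$ is this preactivation or its negative. Suppose that gradient flow crosses from the negative to the positive side, with speeds

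$$
v_\pm=-\langle\nabla\mathcal L_\pm(\theta^\circ),\nabla s(\theta^\circ)\rangle>0.
$$

The corresponding speeds of DB are $v_\pm+\mathcal O(\gamma)$, so DB also crosses when $\gamma$ is small. For the finite difference, we have the following.

**Proposition 3.1.** *Fix $q\ne0$. There are a neighborhood $\mathcal N$ of $\theta^\circ$ and $c>0$ such that, for $\gamma=q\varepsilon>0$, $|\varepsilon|\le c$ and $\eta\le c|\varepsilon|$:*

*(i) If $|2q-1|(v_+-v_-)<v_++v_-$, every step from $\mathcal N$ increases $s$ by at least $c\eta$.*

*(ii) If $|2q-1|(v_+-v_-)>v_++v_-$, every step from $\mathcal N$ preserves the inequality $s\le\varepsilon v_-/2$.*

The derivation is given in Appendix A. In a layer of width of order $|\varepsilon|$, the points $\theta$ and $\theta'$ lie on opposite sides of the kink. There, Eq. (1) interpolates between the two speeds if $q\in[0,1]$ and extrapolates otherwise. The extrapolated speed can be negative. This requires $v_+>v_-$, so the barriers stand at kinks beyond which the loss would have decreased faster.

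A single barrier need not stop learning, because the iterates can slide along it or escape where it meets another kink. We next show that in two standard models the effect is permanent.

## 4 Single-Neuron Model

### 4.1 Setting

Fix $d\ge2$ and a unit teacher vector $w^*\in\mathbb R^d$. Let $x_1,\dots,x_n$ be independent and uniform on the unit sphere, and put

$$
y_i=\phi(\langle w^*,x_i\rangle),\qquad \mathcal L(w)=\frac1{2n}\sum_{i=1}^n\big(\phi(\langle w,x_i\rangle)-y_i\big)^2 .
$$

We fix any initialization $w_0\ne0$ whose angle $\vartheta_0$ to $w^*$ lies in $(0,\pi)$.

### 4.2 Results

Our main result states that an accurate finite difference freezes the direction of the neuron.

**Theorem 4.1.** *Run F-GR or B-GR with parameters $(\gamma,\varepsilon,\eta)$ depending on $n$, such that $\gamma$ is bounded and*

$$
\frac{\gamma}{n|\varepsilon|}\to\infty,\qquad \frac{\eta\gamma}{n\varepsilon^2}\to0. \tag{2}
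$$

*There is a constant $C=C(d,\vartheta_0)$ such that, for every $R>0$,*

$$
\limsup_{n\to\infty}\ \Pr\Big[\sup_{t\ge0}\angle(w_t,w_0)>\frac Rn\Big]\le\frac C{\sqrt R}.
$$

The proof is given in Appendix B.2. The first condition in (2) says that the barrier of one sample is stronger than the full gradient. The second says that one step is shorter than the width of a layer. It is a quantitative form of the gradient-flow regime analyzed by Karakida et al. (2022). For example, one can take any fixed $\gamma$, $\varepsilon=\pm n^{-2}$ and $\eta=n^{-4}$. The ascent step may tend to zero arbitrarily fast, provided that $\eta$ is reduced accordingly.

In particular, the test error stays bounded away from zero, and more data leave the neuron less room to move. The next result shows that the failure is caused by the finite difference, and that the first condition in (2) is sharp up to a logarithm.

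**Proposition 4.2.** *There is $c=c(d,w_0,w^*)>0$ such that the following holds with probability tending to one. For all $\gamma,\eta\in(0,c]$, DB converges to $w^*$. So do F-GR and B-GR whenever $|\varepsilon|\le c$ and $\gamma/|\varepsilon|\le cn/\log n$.*

The derivation is given in Appendix B.3.

Let us explain why Theorem 4.1 needs more than Proposition 3.1. Each layer resists the opening of its gate, but strongly accelerates its closing. For $d\ge3$, kinks intersect, and the acceleration in one layer may drive the neuron through another. We therefore use an energy that is essentially $\sum_i y_i^2\,\mathbf 1[\langle w,x_i\rangle>0]$, and show that every crossing of a layer dissipates some of it. Rotating by $R/n$ requires order $R$ crossings, so the energy must fall by order $R$. For a random sample, this is possible only if the neuron turns away from the teacher, which we exclude by a separate argument.

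## 5 Two-Layer Model

### 5.1 Setting

When the inputs are nearly orthogonal, a sample dominates the motion of its own preactivation, and much smaller ratios $q$ matter. Consider

$$
f(x)=\sum_{j=1}^m a_j\phi(\langle w_j,x\rangle),\qquad \mathcal L=\sum_{i=1}^n\exp(-y_if(x_i)),
$$

with labels $y_i\in\{\pm1\}$ and fixed output weights $a_j\in\{\pm1\}$. Put $s_{ij}=\langle w_j,x_i\rangle$ and

$$
\mathcal A=\{(i,j):y_i=a_j\},\qquad \mathcal A_0=\{(i,j)\in\mathcal A:s_{ij}(0)>0\}.
$$

Thus $\mathcal A$ pairs each neuron with all samples of its class, and $\mathcal A_0$ retains the pairs that happen to be active at initialization.

**Assumption 5.1.** *(i) $\|x_i\|=1$ and $\Gamma_{ik}:=y_iy_k\langle x_i,x_k\rangle>0$ for all $i,k$. (ii) $\sum_{k\ne i}\Gamma_{ik}\le\mu$ for all $i$. (iii) All $s_{ij}(0)$ are nonzero and $\sum_j|s_{ij}(0)|\le1$ for all $i$. Every sample belongs to at least $pm$ pairs of $\mathcal A_0$, and every neuron to at least one.*

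Appendix C.2 gives an example with small Gaussian initialization.

### 5.2 Results

**Theorem 5.2.** *Fix $q\ne0$ and $p>0$, and let Assumption 5.1 hold with a sufficiently small $\mu=\mu(q,p)$. There is $c>0$, depending on $q$, $p$, the data and the initialization, with the following property. For $\gamma=q\varepsilon>0$, $|\varepsilon|\le c$ and $\eta\le c|\varepsilon|$, finite-difference GR satisfies $\mathcal L\to0$ and*

$$
\lim_{t\to\infty}\phi(s_{ij}(t))=\begin{cases}\infty,&(i,j)\in\mathcal A_\infty,\\0,&(i,j)\notin\mathcal A_\infty,\end{cases}
\qquad
\mathcal A_\infty=\begin{cases}\mathcal A,&0<q\le1,\\ \mathcal A_0,&q>1\text{ or }q<0.\end{cases}
$$

*For DB with $\gamma,\eta\le c$, and for plain gradient descent with $\eta\le c$, the conclusion holds with $\mathcal A_\infty=\mathcal A$.*

The proof is given in Appendix C.1. For $0<q\le1$, the activation pattern forgets the initialization and each neuron detects its whole class. For any other ratio, each sample is represented forever by the subset of neurons assigned to it at initialization. This applies to B-GR at every fixed ratio, and to F-GR at every fixed ratio above that of SAM, however small $\gamma$ is.

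## 6 Discussion

For a smooth loss, $\varepsilon$ controls the approximation error of finite-difference GR. For a ReLU network, it also controls the strength $\gamma/|\varepsilon|$ of the barriers, so decreasing $\varepsilon$ at fixed $\gamma$ can take learning far away from DB. The choice $\gamma=\varepsilon$ is the strongest regularization at a given forward step that never produces the barriers of Proposition 3.1.

This distinguishes the line near which Karakida et al. (2022) found their best accuracy, but we have not shown that it explains their experiments. Those used mini-batches, momentum, and learning rates large enough to jump over thin layers. Extending the analysis to that regime is a natural next step. Theorem 4.1 also keeps the dimension fixed, and it would be interesting to know how far the neuron can rotate when $d$ grows with $n$.

# Appendices

## A Derivation of Proposition 3.1

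Here $o(1)$ denotes a quantity that can be made arbitrarily small by shrinking $\mathcal N$ and $c$. Let $a,b\in\{+,-\}$ be the branches used at $\theta$ and $\theta'$. Taylor expansion gives

$$
s(\theta')=s(\theta)-\varepsilon(v_a+o(1)),\qquad s(\theta^+)-s(\theta)=\eta\,[(1-q)v_a+qv_b+o(1)].
$$

If $a=b$, the bracket is $v_a+o(1)>0$. By the first identity, $a\ne b$ forces $(a,b)=(+,-)$ for $\varepsilon>0$ and $(a,b)=(-,+)$ for $\varepsilon<0$. The bracket then equals

$$
\tfrac12(v_++v_-)-\operatorname{sign}(q)\,(q-\tfrac12)(v_+-v_-)+o(1).
$$

For $0<q\le1$, the main term is a convex combination of $v_\pm$, and the condition in (i) always holds. For other $q$, we have $\operatorname{sign}(q)(q-\frac12)=|q-\frac12|$. Hence the bracket is bounded below by a positive constant in case (i), and is negative in case (ii). This proves (i).

In case (ii), we have $v_+>v_-$. The first identity then shows that $a\ne b$ throughout the strip

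$$
\varepsilon v_-/2-|\varepsilon|v_-/4<s\le\varepsilon v_-/2 .
$$

Thus $s$ decreases in this strip. A step from below it changes $s$ by $\mathcal O(\eta)$ and cannot jump over it when $c$ is small. ∎

## B Analysis in the Single-Neuron Model

### B.1 Basic Estimates

Put $\sigma_i(w)=\mathbf 1[\langle w,x_i\rangle>0]$ and $J(w)=\frac1n\sum_i\sigma_i(w)y_ix_i$. Then $H(w)=\frac1n\sum_i\sigma_i(w)x_ix_i^\top$ and $g(w)=H(w)w-J(w)$. The identity $\phi(s+a)-\phi(s)=a\int_0^1\phi'(s+ra)\,dr$ turns Eq. (1) into

$$
V=V_0+q\,(J(w)-J(w')),\qquad V_0=g+\gamma\int_0^1H(w+r\varepsilon g)\,g\,dr. \tag{S.1}
$$

For $w\ne0$ and $\vartheta=\angle(w,w^*)$, the Gaussian formula of Tian (2017), divided by $d$, gives

$$
\mathbb EH=\frac I{2d},\qquad \bar g:=\mathbb Eg=-\frac1{2d}\Big[\Big(1-\frac\vartheta\pi\Big)w^*+\frac{\sin\vartheta}\pi\frac w{\|w\|}-w\Big]. \tag{S.2}
$$

We write $\psi(\vartheta)=((\pi-\vartheta)\cos\vartheta+\sin\vartheta)/\pi$. This function decreases strictly from $1$ to $0$ on $[0,\pi]$.

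We use two standard bounds, whose constants depend only on the VC dimension.

- For a VC-subgraph class with envelope $F$, we have $\mathbb E\sup_f|\sum_i(f(x_i)-\mathbb Ef)|\le C\sqrt{n\,\mathbb EF^2}$ (van der Vaart & Wellner, 1996, Theorems 2.6.7 and 2.14.1).
- With probability tending to one, every set $A$ of a VC class contains at most $2n\Pr[A]+C\log n$ sample points (Boucheron et al., 2005, Theorem 5.1).

A fixed function multiplied by the indicators of halfspaces forms a VC-subgraph class. By the first bound, $H-\mathbb EH$ and $J-\mathbb EJ$ therefore tend to zero in probability, uniformly over $w\ne0$.

### B.2 Proof of Theorem 4.1

#### B.2.1 Trajectories near several hyperplanes

The following lemma extends an estimate from intervals that start and end near the relevant hyperplanes to all intervals.

Let $z_p$ be points of a Euclidean space and $T_p$ strictly increasing real numbers, both indexed by a finite integer interval. Suppose that the total increment of $T$ is at most $1$ and that

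$$
\|z_{p+1}-z_p\|\le B(T_{p+1}-T_p)\le\delta
$$

for some $B\ge1$ and $0<\delta\le1$. Let $f_1,\dots,f_k$ be $1$-Lipschitz functions. We say that $f_j$ is *touched* on $[s,t]$ if $|f_j(z_p)|\le\delta$ for some $p\in[s,t]$. We call $[s,t]$ *$\rho$-closed* if every function touched on it has absolute value at most $\rho$ at both $z_s$ and $z_t$.

**Lemma B.1.** *Let $D$ satisfy $D(s,t)\le D(s,p)+D(p,t)$ for $s<p<t$. Suppose that $D(s,t)\le B\rho$ whenever $\rho\ge\delta$ and $[s,t]$ is $\rho$-closed. Then $D(s,t)\le C(B,k)\,\delta^{1/2^k}$ for all $s<t$.*

*Proof.* We show by induction that $D\le C_j\delta^{1/2^j}$ on intervals where at most $j$ functions are touched. For $j=0$, the interval is $\delta$-closed.

For $j\ge1$, put $\rho=5\delta^{1/2^j}$. Mark an index if all the touched functions have absolute value at most $\rho$ there. The interval between the first and last marked indices is $\rho$-closed and contributes at most $B\rho$. What remains consists of at most two intervals, each with at most one marked index. If no index is marked, the whole interval remains.

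Since $\delta\le\rho/5\le1$, we can cut the remainder into at most $14B/\rho$ pieces, on each of which $BT$ increases by at most $\rho/2$. Every piece contains an unmarked index. One of the touched functions exceeds $\rho$ in absolute value there, and hence exceeds $\rho/2>\delta$ on the whole piece. The induction hypothesis applies to each piece and gives

$$
D\le B\rho+\frac{14B}\rho\,C_{j-1}\delta^{1/2^{j-1}}\le C_j\delta^{1/2^j}.\qquad∎
$$

#### B.2.2 The sample near the initial direction

Fix $R\ge1$. Let $u=w_0/\|w_0\|$, let $P$ be the projection onto $u^\perp$, and put $e=Pw^*$, so that $0<\|e\|\le1$. We use the coordinates $w=r(u+v/n)$ with $r>0$ and $v\in u^\perp$. Then $\tan\angle(w,w_0)=\|v\|/n$ and

$$
\langle w,x_i\rangle=\frac rn\ell_i(v),\qquad \ell_i(v)=b_i+\langle\xi_i,v\rangle,\qquad b_i=n\langle x_i,u\rangle,\qquad \xi_i=Px_i .
$$

The relevant samples are $\mathcal I=\{i:y_i>0,\ |b_i|\le R+2\}$. For these, $y_i=\langle e,\xi_i\rangle+\mathcal O(R/n)$.

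The size of $\mathcal I$ is binomial with bounded mean. Given $\mathcal I$, the pairs $(b_i,\xi_i)$ are independent. Their law converges to the uniform law on the product of $[-R-2,R+2]$ and the unit hemisphere $\{\langle e,\xi\rangle>0\}$ of $u^\perp$. Points drawn from this limit are almost surely in general position. Hence, for any $\alpha>0$, there are constants $M\ge1$ and $\tau>0$ such that the following hold with probability at least $1-\alpha$ for all large $n$.

- **(E1)** $|\mathcal I|\le M$, and $y_i\ge\tau$ for $i\in\mathcal I$.
- **(E2)** Any $d-1$ or fewer of the vectors $e,\xi_i$ $(i\in\mathcal I)$ form a matrix with least singular value at least $\tau$. So do any $d$ of the vectors $(b_i,\xi_i)$, $i\in\mathcal I$.
- **(E3)** The uniform errors of $H$ and $J$ in Appendix B.1 are bounded by a fixed sequence tending to zero.

We also need to count the gates that change. Define $\Delta_i(v)=\mathbf 1[\ell_i(v)>0]-\mathbf 1[\ell_i(0)>0]$ and

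$$
Z(v)=\sum_{i=1}^n\Big(y_i^2\Delta_i(v)+\frac{y_i^3}{2d}|\Delta_i(v)|\Big).
$$

Let $p_d>0$ be the density of $\langle x_1,u\rangle$ at zero, and let $\xi$ be uniform on the unit sphere of $u^\perp$. Integrating over $b_i$ gives, uniformly for $\|v\|\le R+1$,

$$
\mathbb EZ(v)\to p_d\,\mathbb E\Big[\phi(\langle e,\xi\rangle)^2\langle\xi,v\rangle+\frac{\phi(\langle e,\xi\rangle)^3}{2d}|\langle\xi,v\rangle|\Big]\ \ge\ a_1\langle e,v\rangle+a_2\|v\|.
$$

Here $a_1,a_2>0$ depend only on $d$ and $\vartheta_0$. Indeed, the first term is a positive multiple of $\langle e,v\rangle$ by symmetry, and the second is a norm of $v$.

The summands of $Z$ form a VC-subgraph class, because each is a fixed function times a halfspace indicator, minus a fixed function. An envelope is $2\cdot\mathbf 1[|\langle x,u\rangle|\le(R+1)/n]$. Thus $\mathbb E\sup_v|Z-\mathbb EZ|\le C\sqrt R$ for large $n$. By Markov's inequality, the following has probability at least $1-C/\sqrt R$.

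- **(E4)** $Z(v)\ge a_1\langle e,v\rangle+a_2\|v\|-a_2R/2$ whenever $\|v\|\le R+1$.

We will prove that if $R>2(a_1+6d)/a_2$ and $n$ is large, then (E1)–(E4) imply $\|v_t\|<R$ for all $t$. Letting $\alpha\to0$ then proves the theorem, since smaller $R$ are covered by enlarging $C$.

Suppose instead that there is a first time $t^*$ with $\|v_{t^*}\|\ge R$. From now on, constants may depend on $d,w_0,R,M,\tau$ and $\sup\gamma$. Every $o(1)$ refers to $n\to\infty$ and is uniform in time and over samples satisfying (E1)–(E4).

#### B.2.3 Reduced dynamics

Put

$$
c_0=\frac{\pi-\vartheta_0}{2\pi d},\qquad c_1=\Big(1+\frac\gamma{2d}\Big)c_0,\qquad Q=\frac{|q|}n,\qquad h=\frac{\eta Q}{c_0|\varepsilon|},\qquad \omega=\frac{nc_0|\varepsilon|}{\|w\|}.
$$

By (2), we have $Q\to\infty$, $h\to0$, $n\varepsilon\to0$ and $\eta/h\to0$. Let $r_-=\frac12\min\{\|w_0\|,\psi(\vartheta_0)\}$ and $r_+=2\max\{\|w_0\|,1\}$.

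Consider a point with $\|v\|\le R+1$ and $\|w\|\in[r_-,r_+]$. By (S.1), (S.2) and (E3),

$$
-g=c_0e+\frac{\psi(\vartheta_0)-\|w\|}{2d}\,u+o(1),\qquad V_0=\Big(1+\frac\gamma{2d}\Big)g+o(1).
$$

If $y_i>0$ and $i\notin\mathcal I$, then $|\ell_i(v)|\ge1$, and the gates at $w$ and $w'$ agree because $n\varepsilon\to0$. For $i\in\mathcal I$,

$$
\langle w',x_i\rangle=\frac rn\big[\ell_i(v)-\operatorname{sign}(\varepsilon)\,\omega\,(y_i+o(1))\big].
$$

We measure the position within the $i$-th layer by $\lambda_i=\ell_i(v)/\omega+y_i\mathbf 1[\varepsilon<0]$. For both signs of $\varepsilon$, we obtain

$$
V=V_0+Q\sum_{i\in\mathcal I}\chi_iy_ix_i,\qquad \chi_i=\mathbf 1\big[o(1)<\lambda_i\le y_i+o(1)\big]. \tag{S.3}
$$

If $\chi_i=1$, then $|\langle w,x_i\rangle|\le|\varepsilon|\|g\|$. Since $Q|\varepsilon|=\gamma/n$ and $\eta Q^2=c_0h\gamma/n$, it follows that

$$
\|w^+\|^2-\|w\|^2=\eta\Big[\frac{1+\gamma/(2d)}d\,\|w\|\big(\psi(\vartheta_0)-\|w\|\big)+o(1)\Big].
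$$

By induction, $\|w_t\|\in[r_-,r_+]$ for $t\le t^*$, and the norm changes by $\mathcal O(\eta)$ per step.

For the direction, we have the exact identity $v^+-v=-\frac{n\eta}{r^+}(PV-\langle u,V\rangle v/n)$, where $r^+=\|w\|(1+o(1))$. Therefore

$$
v^+-v=\frac{n\eta}{\|w\|}\Big[c_1e+o(1)-Q\sum_{i\in\mathcal I}\chi_iy_i(\xi_i+o(1))\Big]. \tag{S.4}
$$

Note that $n\eta Q/\|w\|=h\omega=o(1)$. In particular, $\|v_{t^*}\|\le R+1$.

#### B.2.4 The neuron does not turn away from the teacher

**Lemma B.2.** *For large $n$, we have $\langle e,v_t\rangle\ge-1$ for all $t\le t^*$.*

*Proof.* Put $\beta_p=n\eta c_1/\|w_p\|$ and $\nu_{i,p}=n\eta Q\chi_{i,p}y_i/\|w_p\|$. Define $T_0=0$ and $T_{p+1}-T_p=\beta_p+\sum_i\nu_{i,p}$, which is $o(1)$. By (S.4),

$$
v_{p+1}-v_p=\beta_pe-\sum_i\nu_{i,p}\xi_i+o(1)(T_{p+1}-T_p), \tag{S.5}
$$

so $\|v_{p+1}-v_p\|\le2(T_{p+1}-T_p)$.

Call $\langle e,v\rangle$ the *height* of $v$. Call $v$ a *vertex* if $d-1$ of the functions $\ell_i$, $i\in\mathcal I$, vanish there. By (E2), there are at most $2^M$ vertices. With $\kappa=2^{-M-4}$, we can choose $\Lambda\in[-1,-\frac12]$ at distance at least $3\kappa$ from all their heights.

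Suppose that $t\le t^*$ is the first time at which the height is below $\Lambda$. Then $T_t\ge1/4$, so there is $s$ with $T_t-T_s\in[\kappa/4,\kappa/2]$. On $[s,t]$, the height is within $2\kappa$ of $\Lambda$, and the iterates are at distance at least $\kappa$ from every vertex. By (E2), there is a constant $\rho_0>0$ such that at most $d-2$ of the $|\ell_i|$ are at most $\rho_0$ at any of these iterates.

We apply Lemma B.1 on $[s,t]$ to the points $v_p$ and the functions $\ell_i$. Choose $\delta=o(1)$ large enough to dominate the step sizes, the $o(1)$ in (S.5), and $2\omega_p$. Then $\nu_{i,p}\ne0$ implies $|\ell_i(v_p)|\le\delta$.

Consider a $\rho$-closed subinterval with $\delta\le\rho\le\rho_0$ and touched set $I$, so that $|I|\le d-2$. Let $\Delta v$ and $\Delta T$ be its increments, and let $\beta$ and $\nu_i$ be the sums of $\beta_p$ and $\nu_{i,p}$ over its steps. Then

$$
\Delta v=\beta e-\sum_{i\in I}\nu_i\xi_i+\mathcal O(\delta),\qquad |\langle\xi_i,\Delta v\rangle|\le2\rho\quad(i\in I).
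$$

Let $\Pi$ be the projection onto the orthogonal complement of $\{\xi_i\}_{i\in I}$. Applying $\Pi$ and its complementary projection, and using (E2), we get

$$
\Delta v=\beta\,\Pi e+\mathcal O(\rho),\qquad \sum_i\nu_i=\mathcal O(\beta+\rho),\qquad \|\Pi e\|\ge\tau.
$$

Hence $\langle e,\Delta v\rangle\ge\tau^2\beta-\mathcal O(\rho)\ge\kappa_1\Delta T-\mathcal O(\rho)$ for a constant $\kappa_1>0$.

The additive function $D=\kappa_1\Delta T-\langle e,\Delta v\rangle$ is therefore at most $\mathcal O(\rho)$ on $\rho$-closed subintervals. For $\rho>\rho_0$, this holds because $D$ is bounded. Lemma B.1 now gives

$$
\langle e,v_t\rangle\ge\langle e,v_s\rangle+\kappa_1\kappa/4-o(1)>\Lambda,
$$

a contradiction. ∎

#### B.2.5 Evaluation of the energy

Define

$$
U_t=\sum_{i\in\mathcal I}y_i\min\{\phi(\lambda_{i,t}),\,y_i\}\in[0,M].
$$

**Lemma B.3.** *For all $s\le t\le t^*$, we have $U_t\le U_s+o(1)$. If $\chi_i=1$ throughout $[s,t]$ for some $i$, then*

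$$
U_t-U_s\le-y_i^2\,|\lambda_{i,t}-\lambda_{i,s}|+o(1). \tag{S.6}
$$

*Proof.* **Short intervals.** Suppose first that $T:=(t-s)h\in(0,1]$. On $[s,t]$, the norm of $w$ changes by $\mathcal O(\eta/h)=o(1)$, so $\omega_p/\omega_s=1+o(1)$. For $z_p=v_p/\omega_s$, Eq. (S.4) becomes

$$
z_{p+1}-z_p=-h\,(F_p+o(1)),\qquad F_p=\sum_i\chi_{i,p}y_i\xi_i,\qquad \|F_p\|\le M. \tag{S.7}
$$

The affine function $\hat\lambda_i(z)=b_i/\omega_s+\langle\xi_i,z\rangle+y_i\mathbf 1[\varepsilon<0]$ satisfies

$$
\lambda_{i,p}=\hat\lambda_i(z_p)+o(1)\big(1+|\hat\lambda_i(z_p)|\big).
$$

Thus the formula for $\chi_i$ in (S.3) also holds with $\hat\lambda_i$. Moreover, $U_p=\hat U(z_p)+o(1)$, where $\hat U$ is defined like $U$ with $\hat\lambda_i$ in place of $\lambda_i$.

We apply Lemma B.1 with $T_p=ph$ and the functions $\hat\lambda_i$ and $\hat\lambda_i-y_i$. Take $\delta=o(1)$ dominating the step sizes and all the errors above, and put

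$$
D=\Delta\hat U+\|\Delta z\|^2/\Delta T.
$$

This function is subadditive by the Cauchy–Schwarz inequality. On a $\rho$-closed subinterval, denote averages over its steps by a bar. There are two cases for each $i$.

- If neither of its two functions is touched, then neither changes sign. Hence $\chi_i$ is constant, and the $i$-th term of $\hat U$ changes by exactly $\bar\chi_iy_i\langle\xi_i,\Delta z\rangle$.
- Otherwise, $|\langle\xi_i,\Delta z\rangle|\le2\rho$, and the same formula holds up to $\mathcal O(\rho)$.

Consequently, $\Delta\hat U=\langle\bar F,\Delta z\rangle+\mathcal O(\rho)$. By (S.7), $\bar F=-\Delta z/\Delta T+\mathcal O(\delta)$, so $D\le\mathcal O(\rho)$. Lemma B.1 yields

$$
U_t-U_s\le-\|z_t-z_s\|^2/T+o(1).
$$

If $\chi_i=1$ throughout $[s,t]$, then $\langle F_p,e\rangle=\sum_j\chi_{j,p}y_j^2+o(1)\ge y_i^2-o(1)$. Hence $\|z_t-z_s\|/T\ge y_i^2-o(1)$, and

$$
U_t-U_s\le-\max\big\{\tau^4T,\ y_i^2|\lambda_{i,t}-\lambda_{i,s}|\big\}+o(1). \tag{S.8}
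$$

**Long intervals inside a layer.** Cut an interval on which $\chi_i=1$ into pieces with $T\in[\frac12,1]$ and one shorter remainder. By (S.8), each full piece lowers $U$ by at least $\tau^4/3$. Since $U\in[0,M]$, the number of pieces is bounded. Summing (S.8) proves (S.6).

**Arbitrary intervals.** Fix $\kappa\in(0,1)$, and let $\mathcal S$ be the set of the at most $2^M$ subset sums of $\{y_i^2\}_{i\in\mathcal I}$. Given $s$, choose

$$
\Lambda\in[U_s+\kappa,\ U_s+(2^{M+3}+1)\kappa]
$$

at distance at least $3\kappa$ from $\mathcal S$. Suppose that $t\le t^*$ is the first time after $s$ with $U_t>\Lambda$.

Because $U$ changes by $o(1)$ per step, $U_t$ is at distance at least $2\kappa$ from $\mathcal S$. Hence some $\lambda_{i,t}$ lies in $[2\kappa/M,\ y_i-2\kappa/M]$. By (S.7), we have $\chi_i=1$ throughout $[t_1,t]$, where

$$
t_1=\max\{s,\ t-\lfloor\kappa/(M^2h)\rfloor\}.
$$

Apply (S.8) to this interval. If $t_1=s$, it gives $U_t\le U_s+o(1)<\Lambda$. Otherwise, it gives $U_t\le\Lambda-\tau^4\kappa/M^2+o(1)<\Lambda$. Both are contradictions.

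Thus $U_t\le U_s+(2^{M+3}+1)\kappa$ for all $s\le t\le t^*$ once $n$ is large. Since $\kappa$ is arbitrary, the first claim follows. ∎

#### B.2.6 Completion of the proof

Call $i\in\mathcal I$ *near* at time $t$ if $|\lambda_{i,t}|\le2$. This implies $|\ell_i(v_t)|\le3\omega_t=o(1)$. By (E2), any $d$ indices satisfy $\sum_i\ell_i(v)^2\ge\tau^2$ for every $v$, so at most $d-1$ indices are near at any time. An index that is not near contributes exactly $y_i^2\mathbf 1[\ell_i(v_t)>0]$ to $U_t$.

Let $\mathcal C$ be the set of $i\in\mathcal I$ that have $\Delta_i(v_{t^*})\ne0$ and are near at neither time $0$ nor time $t^*$. For $i\in\mathcal C$, the coordinate $\lambda_i$ passes from one side of $[-2,2]$ to the other, in steps of size $o(1)(1+|\lambda_i|)$. There is therefore an interval $[s_i,t_i]$ on which $\lambda_i$ stays in $[y_i/5,\,4y_i/5]$ and $|\lambda_{i,t_i}-\lambda_{i,s_i}|\ge y_i/2$. By (S.6),

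$$
U_{t_i}-U_{s_i}\le-y_i^3/2+o(1).
$$

Each time belongs to at most $d-1$ of these intervals. Coloring them greedily in the order of their left endpoints splits them into $d-1$ families of disjoint intervals. One family carries at least a fraction $1/d$ of $\sum_{i\in\mathcal C}y_i^3$. We sum over this family and apply the first claim of Lemma B.3 to the at most $M+1$ gaps. This gives

$$
U_{t^*}-U_0+\frac1{2d}\sum_{i\in\mathcal C}y_i^3\le o(1).
$$

The left-hand side agrees term by term with $Z(v_{t^*})$, except for the at most $2(d-1)$ indices that are near at time $0$ or $t^*$. Each of these contributes a discrepancy of at most $3$. Hence $Z(v_{t^*})\le6d$ for large $n$.

On the other hand, (E4) and Lemma B.2 give $Z(v_{t^*})\ge a_2R/2-a_1>6d$. This contradiction proves Theorem 4.1. ∎

### B.3 Derivation of Proposition 4.2

By (S.2), the population flow $\dot w=-\bar g(w)$ satisfies

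$$
\dot\vartheta=-\frac{(1-\vartheta/\pi)\sin\vartheta}{2d\|w\|},\qquad \frac{d\|w\|}{dt}=\frac{\psi(\vartheta)-\|w\|}{2d}.
$$

It therefore converges from $w_0$ to $w^*$ and stays away from the origin. Fix a compact annulus $\mathcal K\not\ni0$ whose interior contains this path and the ball $\mathcal B=\{\|w-w^*\|\le\frac12\}$.

We have $\|g\|\le\|w-w^*\|$ and $\|V_0-g\|\le\gamma\|g\|$. If $\sigma_i(w)\ne\sigma_i(w')$, one of the two preactivations is nonpositive. For $|\varepsilon|\le1$, this implies

$$
y_i\le\max\{\|w-w^*\|,\|w'-w^*\|\}\le2\|w-w^*\|.
$$

A random input separates $w$ from $w'$ with probability $\angle(w,w')/\pi$. By the second bound in Appendix B.1, the fraction of such samples is at most $C(|\varepsilon|+\log n/n)$, uniformly over $w\in\mathcal K$ and small $\varepsilon$. Thus (S.1) gives

$$
\|V-g\|\le C\Big(\gamma+\frac{|q|\log n}n\Big)\|w-w^*\|\le2Cc\,\|w-w^*\|\quad\text{on }\mathcal K. \tag{S.9}
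$$

The final bound also holds for DB, because $\|H\|\le1$. The field $\bar g$ is Lipschitz on $\mathcal K$, and $g-\bar g\to0$ uniformly there. By Grönwall's inequality, the iterates follow the population flow into $\mathcal B$ when $c$ is small and $n$ is large.

On $\mathcal B$, every sample contributes nonnegatively to $\langle g,w-w^*\rangle$. Keeping those with $y_i>0$, we obtain

$$
\langle g,w-w^*\rangle\ge\frac1n\sum_{i:\,y_i>0}\sigma_i(w)\langle w-w^*,x_i\rangle^2\ge\lambda\|w-w^*\|^2
$$

for some $\lambda=\lambda(d)\in(0,1]$. The last inequality holds with probability tending to one. Indeed, the matrix of this quadratic form converges uniformly, and its expectation is continuous and positive definite on $\mathcal B$.

If $2Cc\le\lambda/2$, then (S.9) yields $\|w^+-w^*\|^2\le(1-\eta\lambda+4\eta^2)\|w-w^*\|^2$. For $\eta\le\lambda/8$, the iterates remain in $\mathcal B$ and converge to $w^*$. ∎

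## C Analysis in the Two-Layer Model

### C.1 Proof of Theorem 5.2

#### C.1.1 Dynamics of the preactivations

Put $\mathcal L_i=\exp(-y_if(x_i))$, $\sigma_{ij}=\mathbf 1[s_{ij}>0]$ and $u_{ij}=y_ia_js_{ij}$. Eq. (1) gives

$$
u_{ij}'=u_{ij}-\varepsilon\Theta_{ij},\qquad \Theta_{ij}=\sum_k\Gamma_{ik}\mathcal L_k\sigma_{kj},
$$

$$
u_{ij}^+=u_{ij}+\eta\sum_k\Gamma_{ik}c_{kj},\qquad c_{kj}=(1-q)\mathcal L_k\sigma_{kj}+q\mathcal L_k'\sigma_{kj}'. \tag{S.10}
$$

If $0<q\le1$, let $M_i=y_if(x_i)$ and $\zeta=\frac12$. Otherwise, let

$$
M_i=\sum_{j:(i,j)\in\mathcal A_0}u_{ij},\qquad \zeta=\tfrac12\min\{1,\operatorname{dist}(q,[0,1])\}.
$$

We prove by induction on time that

$$
|M_i-y_if(x_i)|\le2,\qquad u_{ij}\ge u_{ij}(0)\ \text{ on }\mathcal A_0, \tag{S.11}
$$

$$
\tfrac12\eta pm\mathcal L_i\le M_i^+-M_i\le2\eta m\mathcal L_i. \tag{S.12}
$$

Initially, (S.11) holds and $|M_i|\le1$. Assume (S.11) up to time $t$ and (S.12) for all earlier steps. Then $\mathcal L_i\le\exp(3)$. For small $\eta$, each earlier step has increased $\exp(M_i)$ by an amount between $\frac12\exp(-2)\eta pm$ and $4\exp(2)\eta m$. Hence

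$$
C_0^{-1}\le(1+\eta mt)\,\mathcal L_i(t)\le C_0, \tag{S.13}
$$

where $C_0$ depends only on $p$. We choose $\mu$ so that $(1+3|q|)C_0^2\mu\le\zeta/2$. In what follows, constants in $\mathcal O(\cdot)$ may depend on $q$, $p$, the data and the initialization, but not on $t$, $\varepsilon$ or $\eta$.

By (S.11), every neuron has an open gate. With $\kappa=\min_{i,k}\Gamma_{ik}/C_0^2\le1$, we obtain

$$
\kappa\mathcal L_i\le\Theta_{ij}\le2\mathcal L_i. \tag{S.14}
$$

Consequently, $\mathcal L_k'/\mathcal L_k=1+\mathcal O(\varepsilon)$, and $|c_{kj}|\le(1+3|q|)\mathcal L_k$ for small $\varepsilon$. Separating the term $k=i$ in (S.10) gives

$$
u_{ij}^+-u_{ij}=\eta\mathcal L_i\big[(1-q)\sigma_{ij}+q\sigma_{ij}'+E_{ij}\big],\qquad |E_{ij}|\le\zeta. \tag{S.15}
$$

In particular, $\mathcal L_i^+/\mathcal L_i=1+\mathcal O(\eta)$. For $(i,j)\in\mathcal A_0$ and small $\varepsilon$, both gates are open by (S.11) and (S.14). Therefore

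$$
\tfrac12\eta\mathcal L_i\le u_{ij}^+-u_{ij}\le\tfrac32\eta\mathcal L_i\quad\text{on }\mathcal A_0. \tag{S.16}
$$

This preserves the second part of (S.11). We finish the induction separately in the two regimes. Once it is complete, (S.13) gives $\mathcal L_i\to0$ and $\sum_t\mathcal L_i(t)=\infty$.

#### C.1.2 Case of $0<q\le1$ and DB

Here all $c_{kj}$ are nonnegative, so every $u_{ij}$ is nondecreasing. By (S.15), each increment is at most $\frac32\eta\mathcal L_i$. The margin

$$
M_i=\sum_{j:\,a_j=y_i}\phi(u_{ij})-\sum_{j:\,a_j\ne y_i}\phi(-u_{ij})
$$

is nondecreasing and $1$-Lipschitz in each $u_{ij}$. Together with (S.16), this proves (S.12) and completes the induction.

For any neuron $j$, choose $k$ with $(k,j)\in\mathcal A_0$. Then (S.10) gives $u_{ij}^+-u_{ij}\ge\frac12\eta\Gamma_{ik}\mathcal L_k$ for every $i$. Hence all $u_{ij}\to\infty$, which is the claim with $\mathcal A_\infty=\mathcal A$.

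For DB, the update in (S.10) holds with

$$
c_{kj}=\mathcal L_k\sigma_{kj}\Big(1+\gamma\sum_l\sigma_{kl}\Theta_{kl}\Big)=\mathcal L_k\sigma_{kj}(1+\mathcal O(\gamma))\ge0.
$$

Thus (S.15) holds with $q=0$, and the same argument applies. This includes plain gradient descent, where $\gamma=0$.

#### C.1.3 Case of $q>1$ or $q<0$

Now (S.12) follows directly from (S.16). It remains to control the pairs outside $\mathcal A_0$.

**Pairs in $\mathcal A\setminus\mathcal A_0$.** Put

$$
X=\frac{u_{ij}}{\kappa|\varepsilon|\mathcal L_i}+\mathbf 1[\varepsilon<0].
$$

Initially, $X\le0$ for small $\varepsilon$. We add $X\le\frac12$ to the induction hypothesis. If $X\le0$, then (S.15) gives $X^+\le\mathcal O(\eta/|\varepsilon|)\le\frac12$.

If $0<X\le\frac12$, then (S.14) shows that $(\sigma_{ij},\sigma_{ij}')$ equals $(1,0)$ for $q>1$ and $(0,1)$ for $q<0$. In both cases, the bracket in (S.15) is at most $-\zeta$. Therefore

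$$
X^+-X\le-\frac{\zeta\eta}{2\kappa|\varepsilon|}+\mathcal O(\eta)<0
$$

for small $\varepsilon$. Thus $X\le\frac12$ is preserved, and $\phi(s_{ij})\le|\varepsilon|\mathcal L_i$.

**Pairs outside $\mathcal A$.** Here $s_{ij}=-u_{ij}$. If $s_{ij}>2|\varepsilon|\mathcal L_i$, both gates are open by (S.14), and (S.15) gives $s_{ij}^+\le s_{ij}-\frac12\eta\mathcal L_i$. Otherwise, $s_{ij}^+\le3|\varepsilon|\mathcal L_i$ when $\eta/|\varepsilon|$ is small.

These bounds give $\phi(s_{ij})\le|s_{ij}(0)|+\mathcal O(|\varepsilon|)$ at time $t+1$ for every pair outside $\mathcal A_0$. Summing over $j$ proves the first part of (S.11) and completes the induction.

Finally, we take the limit. On $\mathcal A_0$, (S.16) gives $s_{ij}\to\infty$. On $\mathcal A\setminus\mathcal A_0$, we have $\phi(s_{ij})\le|\varepsilon|\mathcal L_i\to0$. Outside $\mathcal A$, the case $s_{ij}\le2|\varepsilon|\mathcal L_i$ occurs infinitely often because $\sum_t\mathcal L_i=\infty$, and $s_{ij}$ decreases at all other steps. Since $\mathcal L_i\to0$, we get $\limsup_t s_{ij}\le0$. Hence $\mathcal A_\infty=\mathcal A_0$. ∎

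### C.2 Validity of Assumptions

Let $e_0,\dots,e_n$ be orthonormal, and put $x_i=y_i\sqrt\alpha\,e_0+\sqrt{1-\alpha}\,e_i$ with $0<\alpha\le\mu/n$. Each input consists of a shared class signal and its own noise direction. Then $\Gamma_{ik}=\alpha$ for $i\ne k$, so parts (i) and (ii) of Assumption 5.1 hold. They continue to hold under sufficiently small perturbations of the inputs on the sphere.

Suppose that the labels and output weights are balanced, and initialize the neurons independently from an isotropic Gaussian of sufficiently small variance. The number of pairs of $\mathcal A_0$ containing a given sample is binomial with parameters $(m/2,\,1/2)$. By conditioning on the $e_0$-coordinate of a neuron, we see that it belongs to no pair with probability exponentially small in $n$. Hence part (iii) holds with $p=1/5$ with high probability when $m\gg\log n$ and $n\gg\log m$. In this example, $\mathcal A_0$ contains about half of the pairs of $\mathcal A$.
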